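\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Assumption}{Assumption}[section]

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmax}{arg\,max}
\def\E{\mathbb{E}}
\def\N{\mathbb{N}}
\def\Q{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\Ac{\mathcal{A}}
\def\Cc{\mathcal{C}}
\def\Kc{\mathcal{K}}
\def\Pc{\mathscr{P}}
\def\Wc{\mathcal{W}}
\def\eps{\varepsilon}
\def\one{\mathbf{1}}
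\allowdisplaybreaks

\title{Randomization in Time-Inconsistent Mean Field Games:\\
A Universality Theorem and a Sharp Carath\'eodory Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Zhou proved that time-inconsistent mean field games with controlled drift and nondegenerate noise have equilibria among relaxed feedback policies, that is, Young measures. This paper shows that arbitrary Young measures are needed. Given any relaxed feedback policy $\pi^*$ on a compact set $K\subset\R^\ell$, we construct a game with action set $K\times[0,\beta]$ whose only equilibrium policy, up to null sets, is $\pi^*\otimes\delta_0$. The noise is Brownian, the drift is linear, the reward is smooth and concave in the action, and the agents interact through two moments of the state. In particular, atomless randomization can be unavoidable under the convexity conditions that give pure equilibria in time-consistent games. We also treat rewards that are sums of $k$ terms, each with its own discount function. In state dimension $d$, mixing $d+k$ actions then suffices. This number is attained, by a game with coefficients measurable in the state, for any $k$ smooth discount functions whose Taylor series at zero are linearly independent. The same example shows that $\eps^2$ is the optimal general bound on the gain from a deviation of duration $\eps$.
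\end{abstract}

\section{Introduction}

Mean field games (MFGs), introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e, and Caines \cite{HMC}, describe equilibria among many agents who interact through the distribution of their states. General existence theorems usually allow relaxed controls, under which an agent selects a probability law on the action set. In a time-consistent game most of this freedom can be removed afterwards. The law matters only through the average drift and the average reward, so Carath\'eodory's theorem replaces it by a finitely supported one. If the action set is convex, the drift is affine in the action, and the reward is concave in the action, then Lacker \cite[Theorem 2.1 and Remark 2.2]{Lacker} obtains a pure Markov equilibrium under standard regularity conditions.

When preferences are \emph{time-inconsistent}, optimality is replaced by equilibrium among the successive selves of the agent, as proposed by Strotz \cite{Strotz}. For diffusions with controlled drift, relaxed equilibria were constructed by vanishing entropy regularization in \cite{WYZZ} for a single agent and in \cite{BWYZ} for MFGs. Wang and Zhou \cite{WZ} gave a direct proof for MFGs with coefficients that are merely measurable in the state, by applying a set-valued fixed point theorem on the whole space of Young measures. These existence theorems do not say how complicated the equilibrium has to be.

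Several results suggest that little randomization should be needed. For Markov decision processes with quasi-hyperbolic discounting and transition densities, two actions per state suffice \cite{JN}. For general discounting, \cite[Section 4]{BHWZ} gives a Markov decision process with no pure equilibrium, and proves purification for a class of models with concave rewards. Pure equilibria of time-inconsistent MFGs are obtained in \cite{MZ} under structural conditions that include a Lipschitz optimizer of the Hamiltonian. The recent counterexamples of \cite{LMW} address different questions: continuity of the equilibrium value when the noise degenerates, and uniqueness.

In this paper, we show that no bound on the amount of randomization holds in the model of \cite{WZ}. Let $\pi^*(t,x)$ be any Borel family of probability measures on a compact set $K\subset\R^\ell$. In every dimension and on every horizon, Theorem \ref{thm:universal} gives a game with one auxiliary scalar action whose unique equilibrium plays $\pi^*$ on $K$ and sets the auxiliary action to zero. The data are $C^\infty$, the drift is linear, and every self has a reward that is concave in the action. The conclusion of \cite{WZ} therefore cannot be strengthened to finitely or countably supported policies, or to policies continuous in $(t,x)$, even for smooth concave games with convex action sets.

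We then determine what remains of the Carath\'eodory reduction. Suppose that the reward at time lag $\tau$ is $\sum_{i=1}^kh_i(\tau)g_i(x,m,a)$, with $h_i(0)=1$. Theorem \ref{thm:sharp} shows that $d+k$ actions always suffice. It also shows that $d+k$ actions can be necessary whenever the $h_i$ are smooth with linearly independent Taylor series at zero. This covers any $k$ distinct exponential or hyperbolic discount functions. The example has finitely many actions and coefficients that are measurable in $x$. It also settles the size of the equilibrium defect: the bound $O(\eps^{1+\alpha/2})$, $\alpha<1$, obtained in \cite{WZ} for deviations of duration $\eps$ improves to $O(\eps^2)$, and no further (Corollary \ref{cor:defect}).

The main difficulty is that the population flow records states and not actions. Two action laws with the same average drift give the same flow, so the interaction cannot tell them apart directly. Time inconsistency provides an indirect channel. A self may be indifferent among actions that its predecessors value differently. A departure from $\pi^*$ then changes the value gradient of earlier selves, who respond by moving the population. A direct punishment for this movement could create new equilibria. We instead let a displacement of size $y$ force a rapidly oscillating pure policy, so close to $\pi^*$ that it can only account for a displacement smaller than $y$. The displacement must then vanish.

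Static games with prescribed solutions are classical; see \cite[Chapter 7]{Karlin} for zero-sum games on the square and \cite{Datta} for finite games. There the payoffs depend directly on the opponents' actions. Approximation of relaxed controls by oscillating pure ones and the use of Carath\'eodory's theorem are also classical; see \cite{Warga}. The upper bounds $d+k$ and $O(\eps^2)$ are short adaptations of these arguments and of the verification proof in \cite{WZ}. The contribution of this paper lies in the two constructions.

Section \ref{sec:model} recalls the model and characterizes its equilibria. Section \ref{sec:universal} proves the universality theorem. Section \ref{sec:sharp} treats finitely many discount functions.

\subsection{Notations}

We write $\Pc(U)$ for the probability measures on $U$, and $\Pc_2(\R^d)$ for those on $\R^d$ with finite second moment, with the Wasserstein metric $\Wc_2$. The supremum norm is $\|\cdot\|$, the spatial gradient is $D$, the first coordinate vector is $e_1$, and $\partial_1:=\partial_{x_1}$. Unless another measure is named, ``a.e.'' refers to Lebesgue measure. A tilde denotes integration in the action: $\tilde f(\cdot,\varpi):=\int f(\cdot,a)\varpi(da)$.

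Let $P_\tau$ be the semigroup of standard Brownian motion in $\R^d$, with kernel $p_\tau$. Then
\begin{equation}\label{eq:heat}
\|DP_\tau f\|\le C_d\,\tau^{-1/2}\|f\|,\qquad \|D^2P_\tau f\|\le C_d\,\tau^{-1}\|f\|.
\end{equation}
We use the singular Gronwall inequality \cite[Lemma 7.1.1]{Henry} in the following form. If $f:[t_0,T]\to[0,\infty)$ is bounded and measurable, with $t_0\ge0$, then
\begin{equation}\label{eq:gronwall}
f(t)\le A+B\int_t^T(s-t)^{-1/2}f(s)\,ds\ \text{ on }[t_0,T]
\quad\Longrightarrow\quad \sup f\le C(B,T)\,A .
\end{equation}

\section{Model Setup}\label{sec:model}

Fix $T>0$, an initial law $\nu$ on $\R^d$, and a nonempty compact subset $U$ of a Euclidean space. Let $\Ac(U)$ be the set of Borel maps $\pi:[0,T]\times\R^d\to\Pc(U)$. Given $\pi\in\Ac(U)$ and a flow $m\in C([0,T],\Pc_2(\R^d))$, the state follows
\begin{equation}\label{eq:state}
dX_s=\tilde b(s,X_s,m_s,\pi(s,X_s))\,ds+\sigma(s,X_s,m_s)\,dW_s .
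\end{equation}
For $t\le s$, the self at time $t$ values the continuation from $(s,x)$ at
\[
V^{\pi,m}(t,s,x):=\E_{s,x}\left[\int_s^T\tilde r(l-t,X_l,m_l,\pi(l,X_l))\,dl+F(t,X_T,m_T)\right].
\]
Its own payoff is $J^{\pi,m}(t,x):=V^{\pi,m}(t,t,x)$. We drop the superscripts when the pair is clear. The following hypotheses are those of the existence theorem in \cite{WZ}.

\begin{Assumption}\label{ass}
The law $\nu$ has a finite moment of some order greater than $2$. The coefficients are Borel, and for some $\alpha\in(0,1)$ the following hold, with all bounds and Lipschitz or H\"older constants uniform in the other variables.
\begin{itemize}
\item[(i)] $b$ is bounded, continuous in $a$, and $\Wc_2$-Lipschitz in $m$.
\item[(ii)] $\sigma$ is bounded, $\alpha/2$-H\"older in $t$, and Lipschitz in $(x,m)$, and $\sigma\sigma^T$ is uniformly elliptic.
\item[(iii)] $r(\tau,x,m,a)$ is continuous in $a$ and $C^1$ in $\tau$. Both $r$ and $\partial_\tau r$ are bounded and Lipschitz in $m$.
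\item[(iv)] $F$ and $\partial_tF$ are Lipschitz in $m$. They and their $x$-derivatives up to order two are bounded and parabolically $\alpha$-H\"older in $(t,x)$.
\end{itemize}
\end{Assumption}

\begin{Definition}\label{def:eq}
A pair $(\pi,m)$ is consistent if $m_t=\operatorname{law}(X_t)$ for all $t$, where $X$ solves \eqref{eq:state} with $X_0\sim\nu$. A consistent pair is an equilibrium if, for all $(t,x)\in[0,T)\times\R^d$ and $\pi'\in\Ac(U)$,
\[
\limsup_{\eps\downarrow0}\eps^{-1}\mathcal D_\eps(t,x;\pi')\le0,\qquad\text{where}\quad
\mathcal D_\eps(t,x;\pi'):=J^{\pi'\otimes_{t,\eps}\pi,m}(t,x)-J^{\pi,m}(t,x).
\]
Here $\pi'\otimes_{t,\eps}\pi$ equals $\pi'$ at times in $[t,t+\eps]$ and $\pi$ at other times.
\end{Definition}

We use the following known facts, valid under Assumption \ref{ass}. An equilibrium exists \cite[Theorem 3.2]{WZ}. For a consistent pair, \cite[Proposition 3.1]{WZ} shows that $V$ and $DV$ are bounded and continuous, that
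\begin{equation}\label{eq:tlip}
|DV(t,s,x)-DJ(s,x)|\le C(s-t),
\end{equation}
and that $V(t,\cdot,\cdot)$ belongs to $W^{1,2}_{p,\mathrm{loc}}$ for some $p>d+2$ and solves
\begin{equation}\label{eq:pde}
\partial_sV+\tfrac12\tr(\sigma\sigma^TD^2V)+\tilde b\cdot DV+\tilde r(s-t,x,m_s,\pi(s,x))=0\quad\text{a.e.}
\end{equation}
When $\sigma=I$ and $F=0$, Duhamel's formula gives
\begin{equation}\label{eq:duhamel}
V(t,s,\cdot)=\int_s^TP_{l-s}\big[\tilde b(l,\cdot,m_l,\pi(l,\cdot))\cdot DV(t,l,\cdot)+\tilde r(l-t,\cdot,m_l,\pi(l,\cdot))\big]\,dl .
\end{equation}
By Girsanov's theorem and the positivity of the driftless transition density, the law of $X_s$ is equivalent to Lebesgue measure at every time after the start. We therefore identify policies that agree a.e.

For a consistent pair, set
\[
H(t,x,a):=b(t,x,m_t,a)\cdot DJ(t,x)+r(0,x,m_t,a),\qquad \Gamma(t,x):=\argmax_{a\in U}H(t,x,a).
\]
Sufficiency in the next lemma is the verification argument of \cite[Proposition 3.4]{WZ}. We also need necessity, because our results concern all equilibria.

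\begin{Lemma}\label{lm:char}
Let Assumption \ref{ass} hold. A consistent pair $(\pi,m)$ is an equilibrium if and only if $\supp\pi(t,x)\subset\Gamma(t,x)$ for a.e.\ $(t,x)$. In that case $\mathcal D_\eps(t,x;\pi')\le C\eps^2$ for $0<\eps\le T-t$, with $C$ independent of $t,x,\pi',\eps$.
\end{Lemma}

\begin{proof}
Let $X'$ be the state under $\pi'$. Apply the It\^o--Krylov formula to $V(t,s,X'_s)$ on $[t,t+\eps]$ and use \eqref{eq:pde}. The stochastic integral is a martingale since $DV$ is bounded. Hence
\[
\mathcal D_\eps(t,x;\pi')=\E_{t,x}\int_t^{t+\eps}\!\!\int_U\big[b(s,X'_s,m_s,a)\cdot DV(t,s,X'_s)+r(s-t,X'_s,m_s,a)\big](\pi'-\pi)(s,X'_s)(da)\,ds .
\]
By \eqref{eq:tlip} and the bound on $\partial_\tau r$, the bracket is within $C(s-t)$ of $H(s,X'_s,a)$. Thus, with a uniform remainder,
\[
\mathcal D_\eps(t,x;\pi')=\E_{t,x}\int_t^{t+\eps}q(s,X'_s)\,ds+O(\eps^2),\qquad
q(s,x):=\int_UH(s,x,a)\,(\pi'-\pi)(s,x)(da).
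\]
If $\pi$ is carried by $\Gamma$ a.e., then $q\le0$ a.e. This proves sufficiency and the bound.

Conversely, let $(\pi,m)$ be an equilibrium, and let $\pi'$ be the Dirac mass at a Borel selection of $\Gamma$. Then $q$ is bounded and nonnegative, and $\eps^{-1}\E_{t,x}\int_t^{t+\eps}q(s,X'_s)ds\to0$ for every $(t,x)$ with $t<T$. Start $X'$ at $(0,0)$. The Markov property and bounded convergence give $\eps^{-1}\int_t^{t+\eps}\E q(s,X'_s)ds\to0$ for every $t<T$. By Lebesgue's differentiation theorem, $\E q(t,X'_t)=0$ for a.e.\ $t$. Hence $q=0$ a.e.
\end{proof}

\section{Prescribing the Equilibrium of a Smooth Concave Game}\label{sec:universal}

In this section, fix $d\ge1$, $T>0$, a nonempty compact set $K\subset\R^\ell$, and $\pi^*\in\Ac(K)$. We first construct a reward through which earlier selves detect every departure from $\pi^*$. We then add the interaction and identify the equilibrium.

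Call a function that has $u\in\R^\ell$ among its variables \emph{regular} if it is $C^\infty$, and it and each of its derivatives are bounded when $u$ is restricted to a bounded set. A \emph{step policy} is a Borel map $\R\times\R^d\to K$ that takes finitely many values and is locally constant on an open set of full measure. By restriction to $[0,T]\times\R^d$, it defines a pure element of $\Ac(K)$.

\subsection{Detection of policies by earlier selves}

Let $G(t,s,x,u)$ be a regular function on $\R^2\times\R^d\times\R^\ell$ that vanishes unless $0<t<s<T$. For $\varpi\in\Ac(K)$, define
\[
\eta^\varpi(t,\cdot):=\int_t^TP_{s-t}\big[\tilde G(t,s,\cdot,\varpi(s,\cdot))\big]ds,\qquad
\Kc^\varpi(t,s,\cdot):=DP_{s-t}\big[\tilde G(t,s,\cdot,\varpi(s,\cdot))\big].
\]
The first definition is for $t\in[0,T]$. The second is for $0<t<s<T$, and we set $\Kc^\varpi(t,s,\cdot):=0$ for all other $(t,s)\in\R^2$.

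\begin{Lemma}\label{lm:kernel}
For every $\delta\in(0,1)$ there is such a function $G$, concave in $u$ and with $|G|\le1$ for $u\in K$, that has the following properties.
\begin{itemize}
\item[(a)] $\eta^{\pi^*}\equiv0$. If $\varpi\in\Ac(K)$ and $\partial_1\eta^\varpi\le0$ everywhere, then $\varpi=\pi^*$ a.e.
\item[(b)] $|\Kc^\varpi|+|\partial_t\Kc^\varpi|\le\delta$ on $\R^2\times\R^d$ for every $\varpi\in\Ac(K)$.
\item[(c)] There are step policies $u_N$, $N\ge1$, such that for all $(t,x)$ and all intervals $I\subset\R$,
\[
\left|\int_I\big(\Kc^{u_N}-\Kc^{\pi^*}\big)(t,s,x)\,ds\right|\le\delta2^{-N}.
\]
\end{itemize}
\end{Lemma}

\begin{proof}
\textbf{Step 1.} We construct $G$ and prove (b). Take a countable family $\mathcal X$ of nonzero nonnegative functions in $C_c^\infty((0,T)\times\R^d)$ whose span is dense in $L^1$. Enumerate $\mathcal X\times\Q^\ell$ as $(\chi_n,\lambda_n)_{n\ge1}$, and put
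\[
f_n(s,x,u):=\chi_n(s,x)e^{\lambda_n\cdot u}.
\]
Choose $s_n>0$ with $\supp\chi_n\subset(4s_n,T)\times\R^d$ and $s_{n+1}<s_n/2$. Choose a nonzero $\kappa_n\ge0$ in $C_c^\infty((s_n,2s_n))$, and $\vartheta_n\in C_c^\infty((2s_n,3s_n))$ with integral one. The $\kappa_n$ have disjoint supports. For $0\le s\le3s_n$, let
\[
\gamma_n(s,\cdot):=\int_{4s_n}^TP_{l-s}\big[\tilde f_n(l,\cdot,\pi^*(l,\cdot))\big]dl .
\]
Since $l-s\ge s_n$, this function is smooth with bounded derivatives, although $\pi^*$ is only measurable. Define
\[
G_n(t,s,x,u):=\kappa_n(t)\big[\vartheta_n(s)\gamma_n(s,x)-f_n(s,x,u)\big].
\]
Then $G_n$ is regular and concave in $u$, and it vanishes unless $0<t<s<T$.

Let $\Kc_n^\varpi$ be the kernel associated with $G_n$. On the support of $G_n$, the difference $s-t$ is bounded away from zero. Hence $\Kc_n^\varpi$ is smooth in $t\in\R$, and $|\Kc_n^\varpi|+|\partial_t\Kc_n^\varpi|\le B_n$ for some $B_n\ge1$ independent of $\varpi$. Increase $B_n$ so that it also bounds the $C^n$ norm of $G_n$ on $\{|u|\le n+\max_{u'\in K}|u'|\}$. Set
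\[
c_n:=\delta2^{-n}/B_n,\qquad G:=\sum_{n\ge1}c_nG_n .
\]
This function is regular, concave in $u$, bounded by $1$ for $u\in K$, and satisfies (b).

\textbf{Step 2.} We prove (a). Put $A_n^\varpi(s,x):=\int_Ke^{\lambda_n\cdot u}(\pi^*-\varpi)(s,x)(du)$. Since $P_{s-t}\gamma_n(s,\cdot)=\gamma_n(t,\cdot)$ for $0\le t\le s\le3s_n$,
\[
\eta^\varpi(t,\cdot)=\sum_nc_n\kappa_n(t)\int_{4s_n}^TP_{s-t}\big[(\chi_nA_n^\varpi)(s,\cdot)\big]ds,
\]
where terms with $\kappa_n(t)=0$ are omitted. In particular $\eta^{\pi^*}\equiv0$.

Suppose that $\partial_1\eta^\varpi\le0$. Fix $n$ and a time $t$ with $\kappa_n(t)>0$, so that only the $n$th term is present. The function $\eta^\varpi(t,\cdot)$ is monotone in $x_1$ and tends to zero as $|x|\to\infty$. It is therefore zero. Integration in $x$ yields $\iint\chi_nA_n^\varpi\,dx\,ds=0$. As $n$ is arbitrary, for a.e.\ $(s,x)$ the Laplace transforms of $\varpi(s,x)$ and $\pi^*(s,x)$ agree on $\Q^\ell$. These measures have compact support, so they coincide.

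\textbf{Step 3.} We prove (c). Extend $\pi^*$ to times outside $[0,T]$ by a fixed Dirac mass. For $j\ge1$, take a finite-valued Borel map $q_j:K\to K$ with $|q_j(u)-u|\le1/j$. Cut each dyadic cube $Q\subset\R^{1+d}$ of side $2^{-j}$ into parallel slabs, one for each value $a$ of $q_j$, with volumes $\int_Q\pi^*(s,x)(q_j^{-1}(a))\,ds\,dx$. Let $w_j$ equal $a$ on the slab belonging to $a$. This is a step policy. For every $\varphi\in C(K)$ and every dyadic cube $Q$ of side at least $2^{-j}$,
\[
\int_Q\varphi(w_j(s,x))\,ds\,dx=\int_Q\int_K\varphi(q_j(u))\,\pi^*(s,x)(du)\,ds\,dx .
\]
Hence, for each $n$, $A_n^{w_j}\to0$ weak-$*$ in $L^\infty$ as $j\to\infty$.

The integral $\int_I(\Kc_n^{w_j}-\Kc_n^{\pi^*})(t,s,x)\,ds$ is the pairing of $A_n^{w_j}$ with the function
\[
(s,x')\longmapsto\one_I(s)\,\kappa_n(t)\,Dp_{s-t}(x-x')\,\chi_n(s,x').
\]
As $(t,x,I)$ varies, these functions form a relatively compact subset of $L^1$. Indeed, without the factor $\one_I$ they are uniformly bounded and equi-Lipschitz with a common compact support, and the indicators of intervals form a compact subset of $L^1(0,T)$. The pairing thus tends to zero uniformly in $(t,x,I)$. It is also bounded by $2TB_n$, and $\sum_nc_nB_n<\infty$. Therefore
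\[
\sup_{t,x,I}\left|\int_I\big(\Kc^{w_j}-\Kc^{\pi^*}\big)(t,s,x)\,ds\right|\longrightarrow0 .
\]
A subsequence of $(w_j)$ gives (c).
\end{proof}

\subsection{The game and its population flow}

Take $G$ and $(u_N)$ from Lemma \ref{lm:kernel}; the value of $\delta$ will be fixed in Proposition \ref{prop:mean}. For $N\ge1$ and each value $a$ of $u_N$, define
\[
O_{N,a}:=\Big\{(y,z,x)\in\R^2\times\R^d:\ y>0,\ \ z<2T,\ \ N-1<\frac1y+2T-z<N,\ \ (z,x)\in\operatorname{int}\{u_N=a\}\Big\}.
\]
These open sets are pairwise disjoint. Every open subset of a Euclidean space is the positivity set of a nonnegative smooth function that is bounded together with all its derivatives. Choose such functions $\omega_{N,a}$ for the sets $O_{N,a}$. After multiplying them by sufficiently small positive constants, the function
\[
\Pi(y,z,x,u):=\sum_{N,a}\omega_{N,a}(y,z,x)\,|u-a|^2
\]
is regular. It is convex in $u$. At each $(y,z,x)$ at most one term is present, so $\min_{u\in K}\Pi=0$ everywhere. On $O_{N,a}$ the only minimizer is $a$. Moreover, $\Pi=0$ if $y\le0$ or $z\ge2T$.

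Write $y(m):=\int x_1\,m(dx)$ and $z(m):=\int x_1^2\,m(dx)$, and let $\beta:=1/(4+4T)$. With actions $(u,v)$, the game is
\begin{equation}\label{eq:game1}
\begin{gathered}
U=K\times[0,\beta],\qquad \nu=\delta_0,\qquad \sigma=I,\qquad b=ve_1,\qquad F=0,\\
r(\tau,x,m,u,v)=R\big(\tau,x,y(m),z(m),u\big)-\tfrac12v^2,
\end{gathered}
\end{equation}
where
\begin{equation}\label{eq:R}
R(\tau,x,y,z,u):=G(z-\tau,z,x,u)-\Pi(y,z,x,u).
\end{equation}
The mean $y$ measures the displacement of the population. The second moment $z$ serves as a clock, which is needed because $r$ is not allowed to depend on calendar time.

The function $R$ is regular and concave in $u$, and it vanishes for $z\ge2T$. Thus $r$ depends on $m$ only through $y(m)$ and $z(m)\wedge2T$. Both are $\Wc_2$-Lipschitz, since $y$ and $\sqrt z$ are. Assumption \ref{ass} therefore holds.

For a consistent pair, write $y(s):=y(m_s)$ and $z(s):=z(m_s)$. Since $G(z,z,\cdot,\cdot)=0$,
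\[
H(s,x,u,v)=v\,\partial_1J(s,x)-\tfrac12v^2-\Pi(y(s),z(s),x,u).
\]
By Lemma \ref{lm:char}, the pair is an equilibrium if and only if, for some $\varpi\in\Ac(K)$ and a.e.\ $(s,x)$,
\begin{equation}\label{eq:cond1}
\pi(s,x)=\varpi(s,x)\otimes\delta_{v(s,x)},\qquad v(s,x):=(\partial_1J(s,x))^+\wedge\beta,\qquad
\tilde\Pi(y(s),z(s),x,\varpi(s,x))=0 .
\end{equation}

\begin{Proposition}\label{prop:mean}
If $\delta$ is small enough, depending only on $d$ and $T$, then every equilibrium of \eqref{eq:game1}--\eqref{eq:R} satisfies $y(s)=0$ for all $s\in[0,T]$.
\end{Proposition}

\begin{proof}
In this proof, constants depend only on $d$ and $T$. By It\^o's formula, $y$ and $z$ are absolutely continuous, vanish at $0$, and satisfy
\begin{equation}\label{eq:yz}
y'(s)=\E\,v(s,X_s)\ge0,\qquad z'(s)=1+2\,\E\big[X^1_s\,v(s,X_s)\big],
\end{equation}
where $X^1$ is the first coordinate of the state. Suppose that $y(T)>0$, and put
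\[
t_0:=\max\{s\in[0,T]:y(s)=0\}<T,\qquad M:=\sup_{t_0\le s\le T}\|DJ(s,\cdot)\|<\infty .
\]
We have $v=0$ a.e.\ before $t_0$, and $v\le M\wedge\beta$ afterwards. Also $\E|X^1_s|\le\sqrt T+\beta T\le1+T$. Hence $z(t_0)=t_0$ and
\begin{equation}\label{eq:clock}
0<y(T)\le TM,\qquad |z'(s)-1|\le2(1+T)(M\wedge\beta)\le\tfrac12,\qquad |z(s)-s|\le CM .
\end{equation}

\textbf{Step 1.} We bound $M$ by the contribution of $G$. By \eqref{eq:cond1}, the penalty $\Pi$ contributes nothing to the reward of any self. Thus $|\tilde r|\le2$ and $|\tilde b|\le1$ a.e., and \eqref{eq:duhamel}, \eqref{eq:heat}, and \eqref{eq:gronwall} give $\|DV\|\le C$. Formula \eqref{eq:duhamel} with $s=t$ reads
\begin{equation}\label{eq:J}
\begin{aligned}
J(t,\cdot)&=\eta(t,\cdot)+\int_t^TP_{s-t}\big[v(s,\cdot)\,\partial_1V(t,s,\cdot)-\tfrac12v(s,\cdot)^2\big]ds,\\
\eta(t,\cdot)&:=\int_t^TP_{s-t}\big[\tilde G\big(t+z(s)-s,\,z(s),\,\cdot\,,\varpi(s,\cdot)\big)\big]ds .
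\end{aligned}
\end{equation}
The bracket in the first line is bounded by $C\|DJ(s,\cdot)\|$. Applying \eqref{eq:heat} and \eqref{eq:gronwall} on $[t_0,T]$, we obtain
\begin{equation}\label{eq:Meta}
M\le C\sup_{t_0\le t\le T}\|D\eta(t,\cdot)\| .
\end{equation}

\textbf{Step 2.} We identify the policy after $t_0$. By \eqref{eq:clock}, $z$ is increasing and bi-Lipschitz, with $z\le3T/2$. On $(t_0,T]$, the function
\[
L(s):=\frac1{y(s)}+2T-z(s)
\]
is therefore continuous, strictly decreasing, and greater than $1/y(T)$. The sets
\[
I_N:=\{s\in(t_0,T]:N-1<L(s)<N\},\qquad N\ge1,
\]
are disjoint intervals that cover $(t_0,T]$ up to a countable set. They are empty unless $N>1/y(T)$.

Since $z$ is bi-Lipschitz, for a.e.\ $(s,x)\in I_N\times\R^d$ the policy $u_N$ is constant near $(z(s),x)$. At such a point $(y(s),z(s),x)\in O_{N,a}$ with $a=u_N(z(s),x)$. By \eqref{eq:cond1},
\[
\varpi(s,x)=\delta_{u_N(z(s),x)}\quad\text{for a.e. }(s,x)\in I_N\times\R^d .
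\]

\textbf{Step 3.} We estimate $D\eta$. Fix $t\in[t_0,T]$ and $x\in\R^d$. The two time arguments of $G$ in \eqref{eq:J} differ by $s-t$. Hence Step 2 gives
\[
D\eta(t,x)=\sum_N\int_{I_N}\Kc^{u_N}\big(t+z(s)-s,\,z(s),\,x\big)\,ds,
\]
where the integrand vanishes for $s\le t$. By Lemma \ref{lm:kernel}(b) and \eqref{eq:clock}, this integrand differs from $\Kc^{u_N}(t,z(s),x)\,z'(s)$ by at most
\[
\delta|z(s)-s|+\delta|z'(s)-1|\le C\delta M .
\]
Now substitute $l=z(s)$. The intervals $z(I_N)$ partition $(t_0,z(T)]$ up to a countable set. Applying Lemma \ref{lm:kernel}(c) on each of them yields
\[
|D\eta(t,x)|\le C\delta M+\delta\sum_{N>1/y(T)}2^{-N}+\left|\int_{t_0}^{z(T)}\Kc^{\pi^*}(t,l,x)\,dl\right| .
\]
The sum is at most $2\cdot2^{-1/y(T)}\le2y(T)\le2TM$. Since $t\ge t_0$, Lemma \ref{lm:kernel}(a) gives
\[
\int_{t_0}^T\Kc^{\pi^*}(t,l,x)\,dl=D\eta^{\pi^*}(t,x)=0,
\]
so the last term is at most $\delta|z(T)-T|\le C\delta M$.

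Combining these bounds with \eqref{eq:Meta}, we get $M\le C_0\delta M$ with $C_0=C_0(d,T)$. If $\delta<1/C_0$, then $M=0$. This contradicts the first part of \eqref{eq:clock}. Hence $y(T)=0$, and $y\equiv0$ by monotonicity.
\end{proof}

\subsection{Identification of the equilibrium}

\begin{Theorem}[Universality]\label{thm:universal}
Let $d\ge1$ and $T>0$, let $K\subset\R^\ell$ be nonempty and compact, and let $\pi^*\in\Ac(K)$. There is a regular function $R$, concave in $u$, such that the game \eqref{eq:game1}, with action set $K\times[0,\beta]$ and $\beta=1/(4+4T)$, satisfies Assumption \ref{ass} and has exactly one equilibrium up to null sets. This equilibrium is
\[
\pi(t,x)=\pi^*(t,x)\otimes\delta_0,\qquad m_t=\mathcal N(0,tI).
\]
\end{Theorem}

\begin{proof}
Take $R$ from \eqref{eq:R}, with $\delta$ as in Proposition \ref{prop:mean}. In any equilibrium $y\equiv0$, so $v=0$ a.e.\ by \eqref{eq:yz}. Thus $X$ is a Brownian motion, $m_t=\mathcal N(0,tI)$, and $z(s)=s$. Formula \eqref{eq:J} becomes $J=\eta^\varpi$. By \eqref{eq:cond1} and the continuity of $DJ$, we have $\partial_1\eta^\varpi\le0$ everywhere. Lemma \ref{lm:kernel}(a) gives $\varpi=\pi^*$ a.e.

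Conversely, the stated pair is consistent, with $y\equiv0$ and $z(s)=s$. Along this flow $\Pi=0$, and $J=\eta^{\pi^*}=0$. Hence \eqref{eq:cond1} holds.
\end{proof}

\begin{Remark}
Take $d=1$, $K=[0,1]$, and $\pi^*(t,x)$ equal to Lebesgue measure on $K$. The action set is a rectangle, the drift is linear, and the reward is smooth and concave in the action at every lag. Yet the only equilibrium is atomless at a.e.\ $(t,x)$. Concavity cannot be made strict in this example: if $U$ is convex, $b$ is affine in $a$, and $r(0,x,m,\cdot)$ is strictly concave, then Lemma \ref{lm:char} shows that every equilibrium is pure.
\end{Remark}

\section{The Number of Actions under Finitely Many Discount Functions}\label{sec:sharp}

In this section, the running reward has the form
\begin{equation}\label{eq:rank}
r(\tau,x,m,a)=\sum_{i=1}^kh_i(\tau)\,g_i(x,m,a),\qquad h_i\in C^1([0,T]),\quad h_i(0)=1,
\end{equation}
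where each $g_i$ is bounded, Borel, and continuous in $a$. This describes $k$ goods that are discounted in different ways. We first prove the upper bound and then construct a game that attains it.

\subsection{The upper bound}

\begin{Proposition}\label{prop:upper}
Let Assumption \ref{ass} and \eqref{eq:rank} hold. For every equilibrium $(\pi,m)$ there is an equilibrium $(\pi',m)$ with $V^{\pi',m}=V^{\pi,m}$ and $\#\supp\pi'(t,x)\le d+k$ for all $(t,x)$.
\end{Proposition}

\begin{proof}
Let $Y(t,x,a):=\big(b(t,x,m_t,a),g_1(x,m_t,a),\dots,g_k(x,m_t,a)\big)\in\R^{d+k}$. Since $H=b\cdot DJ+\sum_ig_i$ is constant on $\Gamma(t,x)$, the compact set $Y(t,x,\Gamma(t,x))$ lies in an affine hyperplane. By Lemma \ref{lm:char} and Carath\'eodory's theorem, for $(t,x)$ outside a Borel null set the equation
\[
\sum_{j=1}^{d+k}\mu_j\,Y(t,x,a_j)=\tilde Y(t,x,\pi(t,x))
\]
has a solution with $a_j\in U$ and $(\mu_j)$ a probability vector. The unknowns range over a compact metric space, and the equation is Borel in $(t,x)$ and continuous in the unknowns. Filippov's implicit function theorem \cite[Theorem 18.17]{AB} therefore provides a Borel solution.

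Let $\pi':=\sum_j\mu_j\delta_{a_j}$, with a fixed Dirac mass on the null set. The averaged coefficients are unchanged a.e. Hence $(\pi',m)$ is consistent and has the same $V$ and $H$. Also $\tilde H(t,x,\pi'(t,x))=\max_UH(t,x,\cdot)$ a.e., so Lemma \ref{lm:char} applies.
\end{proof}

\subsection{A game that attains the bound}

Fix $h_1,\dots,h_k\in C^\infty([0,T])$ with $h_i(0)=1$, and assume that
\begin{equation}\label{eq:jets}
\text{the sequences }\big(h_i^{(j)}(0)\big)_{j\ge0},\quad i=1,\dots,k,\quad\text{are linearly independent.}
\end{equation}
For real-analytic functions on $[0,T]$, this is ordinary linear independence.

Let $n:=d+k-1$. Choose $\theta_1,\dots,\theta_n\in(0,1)$ such that $1,\theta_1,\dots,\theta_n$ are linearly independent over $\Q$. Set
\[
U:=\prod_{j=1}^n\{-\theta_j,\,1-\theta_j\},\qquad a=(a_1,\dots,a_d,w_1,\dots,w_{k-1}).
\]
Any $n$ points of $\{0,1\}^n$ lie in an affine hyperplane with rational coefficients, and no such hyperplane contains $(\theta_1,\dots,\theta_n)$. Consequently,
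\begin{equation}\label{eq:atoms}
\text{every probability measure on $U$ with mean zero charges at least $d+k$ points.}
\end{equation}
We will force the mean action to be zero on a set of positive measure.

Let $\Cc\subset(0,1)$ be compact, nowhere dense, and of positive measure. Put
\[
Q:=(0,1)^d,\qquad E:=\Cc^d,\qquad \Lambda(x_1):=\int_{-\infty}^{x_1}\one_\Cc(y)\,dy .
\]
Take $\sigma=I$, $F=0$, and
\[
b(x,a):=\big(\one_Q(x)a_1,\ \one_E(x)a_2,\ \dots,\ \one_E(x)a_d\big).
\]
Write $\widehat m(\xi):=\int e^{\mathrm i\xi\cdot x}m(dx)$. Let $\nu$ be uniform on a cube whose side is the period of the cosine, so that $\widehat\nu(\xi)=0$ for $\xi\in\Z^d\setminus\{0\}$. With sums over $\xi\in\Z^d\setminus\{0\}$, define
\[
\Phi(m):=\frac12\sum_\xi e^{-|\xi|^2}|\widehat m(\xi)|^2,\qquad
\psi(x,m):=\sum_\xi e^{-|\xi|^2}\operatorname{Re}\Big(e^{\mathrm i\xi\cdot x}\,\overline{\widehat m(\xi)}\Big).
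\]
Both $\Phi$ and $D\psi$ are bounded and $\Wc_2$-Lipschitz. For $i<k$, let $\rho_i(y):=\theta_{d+i}/2-\dist(y,\Z)$. This function is positive on a fraction $\theta_{d+i}$ of each period. For a parameter $\delta\in(0,1)$, define
\[
\Pi_1:=\big(b(x,a)\cdot D\psi(x,m)\big)^+,\qquad
\Pi_2:=\one_E(x)\,\Phi(m)^3\sum_{i<k}\left(-w_i\,\rho_i\Big(\frac{\Lambda(x_1)}{\delta^2\Phi(m)^2}\Big)\right)^+,
\]
with $\Pi_2:=0$ when $\Phi(m)=0$. The factor $\Phi^3$ makes $\Pi_2$ Lipschitz in $\Phi$, and hence in $m$. The reward is
\begin{equation}\label{eq:game2}
r(\tau,x,m,a):=-h_k(\tau)\,(\Pi_1+\Pi_2)(x,m,a)+\one_E(x)\sum_{i<k}\big(h_i(\tau)-h_k(\tau)\big)w_i .
\end{equation}
This game satisfies Assumption \ref{ass} and has the form \eqref{eq:rank}.

Fix any equilibrium $(\pi,m)$. Write $\tilde b(t,x)$, $\tilde a_j(t,x)$, and $\tilde w_i(t,x)$ for averages under $\pi(t,x)$. We have $H=b\cdot DJ-\Pi_1-\Pi_2$. The first two terms depend only on $(a_1,\dots,a_d)$, and the last depends only on $w$. Every coordinate of the action can take either sign, so $\min_U\Pi_1=\min_U\Pi_2=0$. By Lemma \ref{lm:char}, for a.e.\ $(t,x)$,
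\begin{equation}\label{eq:cond2}
\Pi_1(x,m_t,a)\le2\sqrt d\,|DJ(t,x)|\quad\text{and}\quad\Pi_2(x,m_t,a)=0\qquad\text{for all }a\in\supp\pi(t,x).
\end{equation}
It\^o's formula gives, for a.e.\ $t$,
\begin{equation}\label{eq:fourier}
\frac d{dt}\widehat m_t(\xi)=-\frac{|\xi|^2}2\,\widehat m_t(\xi)+\int\tilde b(t,x)\cdot De^{\mathrm i\xi\cdot x}\,m_t(dx).
\end{equation}

Let $S:=\{t\in[0,T]:\Phi(m_t)=0\}$. At times in $S$ both penalties vanish for every action. The next lemma shows that the mean action is nevertheless determined there.

\begin{Lemma}\label{lm:S}
For a.e.\ $t\in S$, we have $\tilde b(t,\cdot)=0$ a.e.\ on $\R^d$, and $\tilde w_i(t,\cdot)=0$ a.e.\ on $E$ for all $i<k$.
\end{Lemma}

\begin{proof}
We use twice that the derivative of an absolutely continuous function vanishes a.e.\ on the zero set of the function.

\textbf{Step 1.} We treat the drift. For $\xi\in\Z^d\setminus\{0\}$, the function $t\mapsto\widehat m_t(\xi)$ vanishes on $S$. By \eqref{eq:fourier}, for a.e.\ $t\in S$,
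\begin{equation}\label{eq:div}
\int\tilde b(t,\cdot)\cdot D\varphi\,dm_t=0
\end{equation}
for every trigonometric polynomial $\varphi$. The drift vanishes outside $Q$, and $\overline Q$ lies in the interior of a period cell. By approximation in $C^1(\overline Q)$, \eqref{eq:div} holds for every smooth $\varphi$.

Since $\Cc$ is compact and nowhere dense, it is covered by finitely many disjoint closed intervals of arbitrarily small length. Hence there are smooth functions $\lambda_N:\R\to\R$ with $\lambda_N'=1$ on $\Cc$ and $\|\lambda_N\|\to0$. For $j\ge2$, apply \eqref{eq:div} to $\varphi(x)\lambda_N(x_j)$ and let $N\to\infty$. As $\tilde b_j$ vanishes outside $E$, we obtain $\int\tilde b_j\varphi\,dm_t=0$. So $\tilde b_j(t,\cdot)=0$ a.e. Now \eqref{eq:div} reads $\int\tilde b_1\partial_1\varphi\,dm_t=0$. Every smooth function has the form $\partial_1\varphi$, so $\tilde b_1(t,\cdot)=0$ a.e.\ as well.

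In particular, $\tilde a_1(t,\cdot)=0$ a.e.\ on $Q$, so both values of $a_1$ are played there. For $t\in S$ we have $H=b\cdot DJ$, which is additive in the coordinates of $a$. Lemma \ref{lm:char} and the continuity of $DJ$ give
\begin{equation}\label{eq:flat}
\partial_1J(t,\cdot)=0\ \text{ on }Q,\qquad\text{for a.e. }t\in S.
\end{equation}

\textbf{Step 2.} We introduce the derivatives in the lag. For $j\ge0$, let
\[
f_j(t,x):=\partial_\tau^j\tilde r(0,x,m_t,\pi(t,x)),\qquad
J_j(t,x):=\E_{t,x}\int_t^T\partial_\tau^j\tilde r(l-t,X_l,m_l,\pi(l,X_l))\,dl .
\]
These functions are bounded, and $J_0=J$. Insert the identity
\[
\partial_\tau^jr(l-t,\cdot)=\partial_\tau^jr(0,\cdot)+\int_t^l\partial_\tau^{j+1}r(l-s,\cdot)\,ds
\]
into the definition of $J_j$. Fubini's theorem and the Markov property give
\[
J_j(t,x)=\E_{t,x}\int_t^T(f_j+J_{j+1})(s,X_s)\,ds .
\]
The source is bounded and Borel. By the same linear $W^{1,2}_p$ theory that yields \eqref{eq:pde}, $J_j$ is continuous, belongs to $W^{1,2}_{p,\mathrm{loc}}$, and satisfies
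\begin{equation}\label{eq:chain}
\partial_tJ_j+\tfrac12\Delta J_j+\tilde b\cdot DJ_j+f_j+J_{j+1}=0\quad\text{a.e.}
\end{equation}
For $t\in S$, formula \eqref{eq:game2} gives
\begin{equation}\label{eq:fj}
f_j(t,x)=\one_E(x)\sum_{i<k}(h_i-h_k)^{(j)}(0)\,\tilde w_i(t,x).
\end{equation}

\textbf{Step 3.} Suppose that, for a.e.\ $t\in S$, the function $J_j(t,\cdot)$ is independent of $x_1$ on $Q$. We show that the same is true of $J_{j+1}$, and that $f_j(t,\cdot)=0$ a.e.\ for a.e.\ $t\in S$.

For $\varphi\in C_c^\infty(Q)$, the function $t\mapsto\int J_j(t,\cdot)\,\partial_1\varphi\,dx$ is absolutely continuous and vanishes a.e.\ on $S$. So does its derivative. For a.e.\ $t\in S$ we also have $\int\Delta J_j\,\partial_1\varphi\,dx=\int J_j\,\partial_1\Delta\varphi\,dx=0$ and, by Step 1, $\tilde b(t,\cdot)=0$. Hence \eqref{eq:chain} yields
\[
\int(f_j+J_{j+1})(t,\cdot)\,\partial_1\varphi\,dx=0\qquad\text{for a.e. }t\in S.
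\]
Let $\varphi$ run through a countable $C^1$-dense subset of $C_c^\infty(Q)$. For a.e.\ $t\in S$, the function $(f_j+J_{j+1})(t,\cdot)$ is then a.e.\ equal to a constant on almost every segment that crosses $Q$ parallel to $e_1$.

On such a segment, \eqref{eq:fj} shows that $f_j$ vanishes on the dense open set $\{x_1\notin\Cc\}$. The continuous function $J_{j+1}$ equals the constant on that set, and therefore on the whole segment. It follows that $f_j=0$ a.e.\ on the segment. By continuity, $J_{j+1}(t,\cdot)$ is independent of $x_1$ on all of $Q$. This proves the claim.

Starting from \eqref{eq:flat}, induction shows that, for a.e.\ $t\in S$, the expressions \eqref{eq:fj} vanish a.e.\ for every $j$. By \eqref{eq:jets}, the Taylor series of the functions $h_i-h_k$, $i<k$, are linearly independent. Thus $\tilde w_i(t,\cdot)=0$ a.e.\ on $E$.
\end{proof}

\begin{Proposition}\label{prop:S}
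If $\delta$ is small enough, depending only on $d$, $k$, $T$, and $\max_i\|h_i\|$, then $S=[0,T]$ for every equilibrium of the game \eqref{eq:game2}.
\end{Proposition}

\begin{proof}
Constants in this proof depend only on the listed quantities, and not on $\delta$. Put
\[
\bar\Phi:=\max_{t\le T}\Phi(m_t),\qquad M(s):=\sup_{0\le t\le s}\|DV(t,s,\cdot)\| .
\]
The function $M$ is bounded and lower semicontinuous, and $\|DJ(s,\cdot)\|\le M(s)$.

\textbf{Step 1.} We bound $\bar\Phi$ by $M$. By \eqref{eq:fourier}, the definition of $\Pi_1$, and \eqref{eq:cond2}, for a.e.\ $t$,
\[
\frac d{dt}\Phi(m_t)=-\frac12\sum_\xi|\xi|^2e^{-|\xi|^2}|\widehat m_t(\xi)|^2+\int\tilde b(t,\cdot)\cdot D\psi(\cdot,m_t)\,dm_t\le2\sqrt d\,M(t).
\]
Since $\Phi(\nu)=0$, we get $\bar\Phi\le C\sup M$.

\textbf{Step 2.} We show that, for a.e.\ $t\in[0,T]$, all $i<k$, and all $\tau>0$,
\begin{equation}\label{eq:osc}
\big\|DP_\tau[\one_E\,\tilde w_i(t,\cdot)]\big\|\le C\delta\,\bar\Phi\,\tau^{-3/4}.
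\end{equation}
For a.e.\ $t\in S$ the left side is zero by Lemma \ref{lm:S}. For $t\notin S$, put $\eps_t:=\delta^2\Phi(m_t)^2>0$. The map $\Lambda$ sends Lebesgue measure on $\Cc$ to Lebesgue measure on an interval. Hence $\rho_i(\Lambda(x_1)/\eps_t)\ne0$ for a.e.\ $x\in E$. For a.e.\ $t\notin S$, the condition $\Pi_2=0$ in \eqref{eq:cond2} then forces $w_i$ to have the sign of $\rho_i$. That is,
\[
\tilde w_i(t,x)=\omega_i(\Lambda(x_1)/\eps_t)\ \text{ for a.e. }x\in E,\qquad \omega_i:=\one_{\{\rho_i>0\}}-\theta_{d+i}.
\]
The function $\omega_i$ is $1$-periodic with mean zero, so $\Omega_i(y):=\int_0^y\omega_i$ is bounded by $1$. By change of variables, in the sense of distributions,
\[
\one_E(x)\,\tilde w_i(t,x)=\partial_1\Big[\eps_t\,\Omega_i\big(\Lambda(x_1)/\eps_t\big)\prod_{j=2}^d\one_\Cc(x_j)\Big].
\]
By \eqref{eq:heat}, the left side of \eqref{eq:osc} is at most $C\min\{\tau^{-1/2},\eps_t\tau^{-1}\}\le C\eps_t^{1/2}\tau^{-3/4}$. This proves \eqref{eq:osc}.

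\textbf{Step 3.} Differentiate \eqref{eq:duhamel} in $x$. Use \eqref{eq:cond2} for the penalties and \eqref{eq:osc} for the remaining part of the reward. Taking the supremum over $t\le s$, we find
\[
M(s)\le C\delta\bar\Phi+C\int_s^T(l-s)^{-1/2}M(l)\,dl .
\]
By \eqref{eq:gronwall} and Step 1, $\bar\Phi\le C_1\delta\bar\Phi$ for a constant $C_1$ independent of $\delta$. If $\delta<1/C_1$, then $\bar\Phi=0$.
\end{proof}

\subsection{The sharp bounds}

\begin{Theorem}[Sharp Carath\'eodory bound]\label{thm:sharp}
Let $d,k\ge1$ and $T>0$.
\begin{itemize}
\item[(i)] Every game satisfying Assumption \ref{ass} and \eqref{eq:rank} has an equilibrium with $\#\supp\pi(t,x)\le d+k$ for all $(t,x)$.
\item[(ii)] Let $h_1,\dots,h_k\in C^\infty([0,T])$ satisfy $h_i(0)=1$ and \eqref{eq:jets}. There is a game satisfying Assumption \ref{ass} and \eqref{eq:rank} with these discount functions, with finite $U$, $\sigma=I$, and $F=0$, and there is a compact set $E\subset\R^d$ of positive measure, such that every equilibrium satisfies
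\[
\#\supp\pi(t,x)\ge d+k\qquad\text{for a.e. }(t,x)\in[0,T]\times E.
\]
\end{itemize}
\end{Theorem}

\begin{proof}
Part (i) follows from \cite[Theorem 3.2]{WZ} and Proposition \ref{prop:upper}. For (ii), take the game \eqref{eq:game2} with $\delta$ as in Proposition \ref{prop:S}. In every equilibrium $S=[0,T]$. On $E$ we have $b(x,a)=(a_1,\dots,a_d)$, so Lemma \ref{lm:S} shows that $\pi(t,x)$ has mean zero for a.e.\ $(t,x)\in[0,T]\times E$. Now apply \eqref{eq:atoms}.
\end{proof}

The same game determines the order of the equilibrium defect. An equilibrium is \emph{strong}, in the sense of \cite{HZ}, if for each $(t,x,\pi')$ one has $\mathcal D_\eps(t,x;\pi')\le0$ for all small $\eps$. Nonexistence of strong equilibria in diffusion models was observed in \cite{HJ}. The point below is the exact order of the gain, valid for all relaxed equilibria of the example.

\begin{Corollary}\label{cor:defect}
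Under Assumption \ref{ass}, every equilibrium satisfies $\mathcal D_\eps(t,x;\pi')\le C\eps^2$ uniformly in $(t,x,\pi')$. In the game of Theorem \ref{thm:sharp}(ii) with $k=2$ and $h_1'(0)\ne h_2'(0)$, there are $c>0$ and a constant policy $\pi'$ such that every equilibrium satisfies
\[
\lim_{\eps\downarrow0}\eps^{-2}\,\mathcal D_\eps(t,x;\pi')=c\qquad\text{for all $t<T$ and all density points $x$ of $E$.}
\]
\end{Corollary}

\begin{proof}
The upper bound is in Lemma \ref{lm:char}. In the example, Proposition \ref{prop:S} and Lemma \ref{lm:S} show that along any equilibrium flow the penalties vanish for every action, and that $\tilde r=0$ a.e.\ at every lag. Thus $V\equiv0$. Let $\pi'$ give mean zero to $(a_1,\dots,a_d)$, and let it fix $w_1$ at the value $w$ for which $c:=w\,(h_1'(0)-h_2'(0))/2>0$. Under $\pi'$ the state is a Brownian motion, and
\[
\mathcal D_\eps(t,x;\pi')=w\int_0^\eps\big(h_1(\tau)-h_2(\tau)\big)P_\tau\one_E(x)\,d\tau .
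\]
At a density point of $E$ we have $P_\tau\one_E(x)\to1$ as $\tau\downarrow0$, which gives the limit.
\end{proof}

\begin{Remark}
For $k=1$ and $h_1\equiv1$, Theorem \ref{thm:sharp} shows that $d+1$ is the exact number for undiscounted time-consistent MFGs in this class. A single non-exponential discount function does not raise this number. Each further discount function, subject to \eqref{eq:jets}, raises it by one, and Theorem \ref{thm:universal} shows that general dependence on the lag removes the bound altogether. Both constructions use a mean field term in the cost of the action, and both rely on exact ties among actions. We make no claim about single-agent problems, additively separable interactions, or generic data. We also do not know whether Theorem \ref{thm:sharp}(ii) holds with coefficients that are smooth in $x$.
\end{Remark}

\begin{thebibliography}{99}

\bibitem{AB} C.~D. Aliprantis and K.~C. Border. \emph{Infinite Dimensional Analysis}. Third edition, Springer, 2006.

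\bibitem{BHWZ} E.~Bayraktar, Y.-J. Huang, Z.~Wang, and Z.~Zhou. Relaxed equilibria for time-inconsistent Markov decision processes. arXiv:2307.04227.

\bibitem{BWYZ} E.~Bayraktar, Z.~Wang, X.~Yu, and K.~Zhang. Equilibrium for time-inconsistent mean field games: A systematic analysis by entropy regularization. arXiv:2605.14363, 2026.

\bibitem{Datta} R.~S. Datta. Universality of Nash equilibria. \emph{Mathematics of Operations Research}, 28, 2003.

\bibitem{HJ} X.~D. He and Z.~L. Jiang. On the equilibrium strategies for time-inconsistent problems in continuous time. \emph{SIAM Journal on Control and Optimization}, 59, 2021.

\bibitem{Henry} D.~Henry. \emph{Geometric Theory of Semilinear Parabolic Equations}. Lecture Notes in Mathematics 840, Springer, 1981.

\bibitem{HMC} M.~Huang, R.~P. Malham\'e, and P.~E. Caines. Large population stochastic dynamic games: Closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Communications in Information and Systems}, 6, 2006.

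\bibitem{HZ} Y.-J. Huang and Z.~Zhou. Strong and weak equilibria for time-inconsistent stochastic control in continuous time. \emph{Mathematics of Operations Research}, 46, 2021.

\bibitem{JN} A.~Ja\'skiewicz and A.~S. Nowak. Markov decision processes with quasi-hyperbolic discounting. \emph{Finance and Stochastics}, 25, 2021.

\bibitem{Karlin} S.~Karlin. \emph{Mathematical Methods and Theory in Games, Programming, and Economics. Vol.~II: The Theory of Infinite Games}. Addison-Wesley, 1959.

\bibitem{Lacker} D.~Lacker. Mean field games via controlled martingale problems: Existence of Markovian equilibria. \emph{Stochastic Processes and their Applications}, 125, 2015. arXiv:1404.2642.

\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Japanese Journal of Mathematics}, 2, 2007.

\bibitem{LMW} Q.~L\"u, B.~Ma, and H.~Wang. Well-posedness of degenerate equilibrium Hamilton--Jacobi--Bellman equations. arXiv:2612.35173, 2026.

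\bibitem{MZ} H.~Mei and C.~Zhu. Closed-loop equilibrium for time-inconsistent McKean--Vlasov controlled problem. arXiv:2002.06952, 2020.

\bibitem{Strotz} R.~H. Strotz. Myopia and inconsistency in dynamic utility maximization. \emph{Review of Economic Studies}, 23, 1955.

\bibitem{WYZZ} Z.~Wang, X.~Yu, J.~Zhang, and Z.~Zhou. Equilibrium under time-inconsistency: A new existence theory by vanishing entropy regularization. arXiv:2603.10321, 2026.

\bibitem{WZ} Z.~Wang and Z.~Zhou. Existence of relaxed equilibrium for time-inconsistent mean field games: A set-valued fixed point approach. arXiv:2608.24016, 2026.

\bibitem{Warga} J.~Warga. \emph{Optimal Control of Differential and Functional Equations}. Academic Press, 1972.

\end{thebibliography}
\end{document}
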